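# How Many Hash Values Does Weighted Jaccard Similarity Need on Dense Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection sampling (RS) hashes a vector with bounded non-negative entries to an integer, so that two vectors collide with probability equal to their weighted Jaccard similarity. Its early-stopped variant, ERS, has only $L$ possible values and is biased. We ask how much bias in the collision probability is forced by having $L$ values, allowing arbitrary hash functions and taking the worst case over dimensions and entry bounds.

Suppose that all vectors have the same effective sparsity $s\in(0,1)$, as $\ell_1$-normalized data do. Then the number of values needed for zero bias is **two** if $s\ge 2/3$ and **three** if $1/2\le s<2/3$. For fixed $s<1/2$ no finite number suffices, and the least bias is $\Theta_s((1-2s)^L)$. If the effective sparsity is only known to be at least a fixed $s\in(0,1)$, the least bias is $(1-s)^L$ up to a factor polynomial in $L$. All upper bounds come from simple modifications of RS.

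## Introduction

The weighted Jaccard similarity of $\boldsymbol v,\boldsymbol w\in\mathbb R_+^D$ is

$$J(\boldsymbol v,\boldsymbol w)=\frac{\sum_i\min\{v_i,w_i\}}{\sum_i\max\{v_i,w_i\}}.$$

A random function $h$ with $P[h(\boldsymbol v)=h(\boldsymbol w)]=J$ can be used for estimation, for indexing and for linearizing kernels. For binary data, minwise hashing is such a function (Broder et al. 1997).

For real weights there are two main families. One is consistent weighted sampling (Manasse, McSherry, and Talwar 2010; Ioffe 2010) with its faster successors (Ertl 2018; Christiani 2020). The other is rejection sampling (Kleinberg and Tardos 1999; Charikar 2002; Shrivastava 2016), which suits dense data. None of these has a range bounded independently of the dimension. The range matters because it determines both the storage per sample and the length of the one-hot features built from it.

### Rejection Sampling (RS) for Weighted Jaccard

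**Setting.** The data lie in a known box $0\le v_i\le m_i$. Let $M_i=m_1+\dots+m_i$, with $M_0=0$. The *green region* of $\boldsymbol v$ is $\bigcup_i[M_{i-1},M_{i-1}+v_i]$, and the rest of $[0,M_D]$ is *red*. The *effective sparsity* $s_v=\|\boldsymbol v\|_1/M_D$ is the green fraction, so a larger $s_v$ means denser data.

**Algorithm.** RS draws shared independent uniform jumps $r_1,r_2,\dots\in[0,M_D]$ and returns the index $t(\boldsymbol v)$ of the first green jump. For a pair $\boldsymbol v,\boldsymbol w$, let $\delta$ be the fraction that is green for both, and put $u=s_v+s_w-\delta$ and $q=1-u$. Then $J=\delta/u$, and

$$P[t(\boldsymbol v)=t(\boldsymbol w)=i]=\delta q^{i-1},\qquad P[t(\boldsymbol v)\ne t(\boldsymbol w),\text{ both}>N]=(1-J)q^N. \tag{1}$$

### From Early Stopping to a Finite Range

Li and Li (2021) proposed efficient rejection sampling (ERS). It stops after $L$ jumps and fills each empty sample by copying another one, so every sample lies in $\{1,\dots,L\}$. Their Theorem 2 gives the resulting bias. For disjoint vectors of effective sparsity $s\le1/2$, it is asymptotic to $\frac{2s}{2-s}(1-s)^L$ as $L\to\infty$.

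Would a better repair remove this bias, or is it the price of having only $L$ values? To make the question precise, we allow any hash function, with no limit on computation.

**Definition 1.** *Let $0<s<1$. In a given box, let $\mathcal V_=(s)$ and $\mathcal V_\ge(s)$ be the classes of vectors with $s_v=s$ and $s_v\ge s$. An $L$-valued hash on a class is a random function from the class to a set of size $L$. Its bias is*

$$\sup_{\boldsymbol v,\boldsymbol w}\big|P[h(\boldsymbol v)=h(\boldsymbol w)]-J(\boldsymbol v,\boldsymbol w)\big|.$$

*For the two classes, $\beta_=(s,L)$ and $\beta_\ge(s,L)$ denote the infimum of the bias over $L$-valued hashes, with the supremum then taken over all dimensions and boxes.*

We call $\mathcal V_=(s)$ *normalized*, since its members have a common $\ell_1$ norm. The definition concerns the collision probability itself. Our lower bounds do not apply to estimators that correct the match count afterwards.

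Two general ways of shrinking the range are known. Random relabeling has bias $(1-J)/L$, as in the binary hash of Charikar (2002). The $b$-bit minwise hashing of Li and König (2011) keeps the index modulo $L=2^b$. On disjoint sets of density $s$ in a large universe, its bias is $s(1-s)^{L-1}/(1-(1-s)^L)$. Thus the best earlier rate that we know of is $(1-s)^L$, even for normalized data.

The closest structural results concern *samplers*, whose output must be an element of the input set. Broder and Mitzenmacher (2001) showed that exact samplers are equivalent to min-wise independent families. Bavarian et al. (2016) showed that samplers agree with probability at most $s/(2-s)$ on independent random sets of density $s$. Our lower bounds extract related structure from hash values that carry no such meaning, and they quantify the effect of a small bias.

### Our Contributions

- For normalized data we find the exact number of values needed for zero bias at every $s\in(0,1)$. It is $2$, $3$ or infinite, with thresholds at $2/3$ and $1/2$ (Theorem 1).
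- For normalized data and fixed $s<1/2$, we show that the least bias is $\Theta_s((1-2s)^L)$ (Theorem 2). This is exponentially smaller than the bias of ERS and of $b$-bit hashing.
- Without normalization, we show that the exponential rate $(1-s)^L$ cannot be improved by any hash. For fixed $s$, the bias of ERS can still be reduced by a factor of order $L^2$ (Theorem 3). A polynomial gap remains between our two bounds in this case.

## Rejection Sampling with Few Values: Parity, Fold + Split

Our first algorithm keeps only the parity of the RS index and the color of one further jump.

**Algorithm 1** Parity RS, for $\mathcal V_=(s)$ with $s\ge1/2$

```
Set σ = 2/3 if s ≥ 2/3, and σ = 1/2 otherwise
Append a red segment to [0, M_D] so that every vector has sparsity σ
Shared: an RS index t(·) and an independent jump r0, on the longer interval
If t(v) is odd and r0 is green for v:   return 1
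If t(v) is odd and σ = 1/2:             return 2
Return 0
```

The three-valued partition was suggested by the work of Bezrukov (1997) on splitting the hypercube with few cut edges. The algorithm rests on the following calculation.

**Lemma 1.** *Let $s_v=s_w=\sigma$ and $p=1/(2-\sigma)$. Then $t(\boldsymbol v)$ is odd with probability $p$. The two indices have different parities with probability $p(1-J)$, and are both odd with probability $p(1+J)/2$.*

Equal norms also give $\delta=2\sigma J/(1+J)$. Multiplying by the last probability in Lemma 1 cancels the factor $1+J$ and leaves a constant multiple of $J$.

For sparser data we use two operations whose errors have opposite signs. *Folding* maps all large indices into $W$ values, which creates collisions. *Splitting* divides one small index into two values, which destroys collisions.

**Algorithm 2** Fold + Split RS, with $L=N+W+1$ values

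```
Input:  integers N, W ≥ 1 and θ_1, ..., θ_N ≥ 0 with sum at most 1
Shared, all independent:
    two RS indices t(·) and t'(·)
    uniformly random maps f: ℕ → {N+1, ..., N+W} and g: ℕ → {0, 1}
    I in {0, ..., N} with P[I = i] = θ_i for i ≥ 1
If t(v) > N:                      return f(t(v))
If t(v) = I and g(t'(v)) = 1:     return 0
Return t(v)
```

**Lemma 2.** *For any two non-zero vectors in the box, Algorithm 2 satisfies*

$$P[h(\boldsymbol v)=h(\boldsymbol w)]-J=(1-J)\Big(\frac{q^N}{W}-\frac\delta2\sum_{i=1}^N\theta_iq^{i-1}\Big). \tag{2}$$

**Time Complexity.** In expectation, Algorithm 1 tests at most $3$ jumps, and Algorithm 2 tests at most $2/s_v$. As in the original RS, the number of jumps has no worst-case bound.

## Theoretical Analysis

All proofs are in the Appendix.

### Normalized Data

**Theorem 1.** *Let $0<s<1$. The least $L$ with $\beta_=(s,L)=0$ is $2$ if $s\ge2/3$, and $3$ if $1/2\le s<2/3$. In both cases Algorithm 1 has zero bias in every box. If $s<1/2$, no such $L$ exists.*

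**Remark 1.** The last case has a topological explanation. An exact hash on the $k$-subsets of $\{1,\dots,D\}$ almost surely separates all disjoint pairs, so it properly colors the Kneser graph. For $k\le D/2$ this takes $D-2k+2$ colors (Lovász 1978). The next theorem gives the sharp quantitative form of this obstruction.

**Theorem 2.** *Fix $0<s<1/2$. There is $c_s>0$ such that, for all $L\ge1$,*

$$\beta_=(s,L)\ge c_s(1-2s)^L.$$

*For $L\ge\lceil1/s\rceil+2$, Algorithm 2 gives*

$$\beta_=(s,L)\le s\,(1-2s)^{L-\lceil1/s\rceil-1}.$$

**Remark 2.** The base $1-2s$ is the probability that a jump is red for both of two disjoint vectors. Splitting cancels the folding error of every pair down to this level, and the lower bound says that no further cancellation of exponential size is possible. The constant $c_s$ comes from a removal lemma, and we do not estimate it.

### Data with Varying Norms

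**Theorem 3.** *Let $0<s<1$, $L\ge1$ and $\kappa=2+sL/(1-s)$. Then*

$$\beta_\ge(s,L)\ge\frac{(1-s)^L}{20\,L\,\kappa^{11}}.$$

*If $L'=L-\lceil2/s\rceil-2\ge1$, Algorithm 2 gives*

$$\beta_\ge(s,L)\le\frac{(1-s)^{L'}}{s\,L'^2}.$$

**Remark 3.** The lower bound covers every densification rule that keeps the samples in $\{1,\dots,L\}$. It also shows that Theorem 1 needs equal norms: no finite range is exact on $\mathcal V_\ge(s)$ in all dimensions, however close $s$ is to $1$.

**Remark 4.** For fixed $s<1/2$ and $\epsilon\to0$, the number of values needed for bias $\epsilon$ is

$$(1+o(1))\,\frac{\ln\epsilon}{\ln(1-s)}\quad\text{with varying norms},\qquad \frac{\ln\epsilon}{\ln(1-2s)}+O_s(1)\quad\text{with equal norms}.$$

So normalization asymptotically saves more than half of the values.

## Conclusion

When norms vary, the exponential rate of the ERS bias is forced by its finite range alone. When norms are equal, a strictly better rate is achievable and is optimal for each fixed $s<1/2$. At $s=1/2$ the bias vanishes with three values, and from $s=2/3$ on, one bit suffices. We leave open the correct power of $L$ in Theorem 3 and the dependence on $s$ of the constant in Theorem 2.

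## Appendix: Proofs

### Upper Bounds

**Proof of Lemma 1.** A geometric variable with parameter $\sigma$ is odd with probability $\sigma/(1-(1-\sigma)^2)=p$. The two indices differ with probability $1-J$. In that case one vector stops first, and the other waits for a geometric number of further jumps. Hence the parities differ with probability $p(1-J)$. The two marginals are equal, so both indices are odd with probability $p-p(1-J)/2$. ∎

**Algorithm 1 is exact.** Appending a red segment does not change $J$. By Lemma 1 and the independence of $r_0$,

$$P[h(\boldsymbol v)=1]=p\sigma,\qquad P[h(\boldsymbol v)=h(\boldsymbol w)=1]=\frac{p(1+J)}2\cdot\frac{2\sigma J}{1+J}=p\sigma J.$$

If $\sigma=2/3$, then $p\sigma=1/2$. Both hashes equal $1$ with probability $J/2$. Both equal $0$ with probability $1-\frac12-\frac12+\frac J2=\frac J2$. The total is $J$.

If $\sigma=1/2$, then $p=2/3$, and both hashes equal $1$ with probability $J/3$. The jump $r_0$ is red for both vectors with probability $1-2\sigma+\delta=\delta$, so both equal $2$ with probability $J/3$ as well. Both indices are even with probability $1-\frac{2(1-J)}3-\frac{1+J}3=\frac J3$. The total is again $J$. ∎

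**Proof of Lemma 2.** Different indices yield the same value only if both exceed $N$ and $f$ identifies them. By (1), this has probability $(1-J)q^N/W$. Equal indices yield different values only if both equal $I$ and the two bits differ. The bits differ with probability $(1-J)/2$, independently of $t$ and $I$. Summing over $I=i$ with (1) gives (2). ∎

**Upper bound in Theorem 2.** Put $\gamma=1-2s$. Choose

$$W=\lceil1/s\rceil,\qquad N=L-W-1,\qquad \theta_i=2\gamma^{N-i}/W.$$

Then $\sum_i\theta_i\le1/(sW)\le1$. Equal norms give $\delta=q-\gamma$, so

$$\delta\sum_{i=1}^N\gamma^{N-i}q^{i-1}=q^N-\gamma^N.$$

Thus (2) equals $(1-J)\gamma^N/W$, which lies between $0$ and $s\gamma^N$. ∎

**Upper bound in Theorem 3.** Choose $W=\lceil2/s\rceil$ and $N=L'+1$. Let $\theta_N=2(1-s)/(sW)\le1$, and let all other $\theta_i$ be zero. Then (2) equals

$$\frac{(1-J)q^{L'}}{W}\Big(q-\frac{1-s}{s}\,\delta\Big).$$

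Put $z=u-s\ge0$, so that $q=1-s-z$. Since $2s-u\le\delta\le u$, we have $|\delta-s|\le z$. It follows that

$$1-J\le\frac{2z}{s},\qquad \Big|q-\frac{1-s}{s}\,\delta\Big|\le\frac zs,\qquad q^{L'}\le(1-s)^{L'}e^{-zL'}.$$

The bias is therefore at most $(1-s)^{L'}z^2e^{-zL'}/s$. Finally, $z^2e^{-zL'}\le4/(eL')^2<1/L'^2$. ∎

### Lower Bounds for Normalized Data

Let $\mu$ be the product measure on $\{0,1\}^n$ in which each coordinate is $1$ with probability $s$. Put $J_0=s/(2-s)$, and note that

$$J_0=s^2+(1-s)^2J_0=\sum_{\ell\ge1}\big(s(1-s)^{\ell-1}\big)^2.$$

When $s<1/2$, put $\gamma=1-2s$. A *random disjoint pair* $(x,y)$ has independent coordinates equal to $(1,0),(0,1),(0,0)$ with probabilities $s,s,\gamma$. Both marginals are $\mu$. For $F,G\subseteq\{0,1\}^n$, write

$$\mathcal E(F,G)=P[x\in F,\ y\in G],\qquad \mathcal E(F)=\mathcal E(F,F).$$

**Reduction to the cube.** Take $D=n+1$, with $m_1=\dots=m_n=1$ and $m_{n+1}=R=n^{2/3}$. For $x\in\{0,1\}^n$, define

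$$\boldsymbol v(x)=\big(x,\ s(n+R)-|x|\big).$$

Call $x$ *admissible* if the last coordinate lies in $[0,R]$. Then $\boldsymbol v(x)\in\mathcal V_=(s)$. By Chebyshev's inequality, $x\sim\mu$ is admissible with probability $1-o(1)$ as $n\to\infty$.

For independent $x,y\sim\mu$, the similarity of $\boldsymbol v(x)$ and $\boldsymbol v(y)$ tends to $J_0$ in probability. For disjoint admissible $x,y$, it is at most $R/(sn)=o(1)$.

Let $h$ be an $L$-valued hash of bias at most $\epsilon$, and let $F_\ell$ be the set of admissible $x$ with $h(\boldsymbol v(x))=\ell$. Taking expectations over $h$, we obtain

$$\Big|\mathbb E\sum_\ell\mu(F_\ell)^2-J_0\Big|\le\epsilon+o(1),\qquad \mathbb E\sum_\ell\mathcal E(F_\ell)\le\epsilon+o(1), \tag{3}$$

where the second inequality is for $s<1/2$.

**Lower bounds in Theorem 1.** By Cauchy–Schwarz, $\sum_\ell\mu(F_\ell)^2\ge(1-o(1))/L$. So (3) gives $\beta_=(s,L)\ge1/L-J_0$. This is positive for $L=1$, and for $L=2$ when $s<2/3$. The case $s<1/2$ follows from Theorem 2. ∎

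For the rest of this subsection fix $s<1/2$. Constants may depend on $s$, but not on $n$ or $L$. A family is *intersecting* if any two of its members share a $1$. We use three known facts.

**(F1)** For every $\tau>0$ there is $\eta>0$ with the following property. If $\mathcal E(F)\le\eta$, then $\mu(F\setminus G)\le\tau$ for some intersecting family $G$ (Friedgut and Regev 2018, Theorem 7.1).

**(F2)** An intersecting family $G$ has $\mu(G)\le s$. If $\mu(G)\ge s-\eta$, then $\mu(G\,\triangle\,\{x:x_i=1\})=O(\eta)$ for some $i$ (Friedgut 2008, Theorem 1.6).

**(F3)** For every $\zeta>0$ there is $\tau_0>0$ such that $\mathcal E(F,G)\le\zeta(\mu(F)+\mu(G))$ whenever $\mu(F),\mu(G)\le\tau_0$.

Fact (F3) follows from hypercontractivity. Put $\rho=s/(1-s)<1$, and let $T_{\sqrt\rho}$ be the noise operator. The coordinates of a disjoint pair have correlation $-\rho$, so in the $\mu$-biased Fourier basis,

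$$\mathcal E(F,G)=\sum_S(-\rho)^{|S|}\,\widehat{1_F}(S)\,\widehat{1_G}(S)\le\|T_{\sqrt\rho}1_F\|_2\,\|T_{\sqrt\rho}1_G\|_2.$$

There is $p_0<2$, depending only on $s$, such that $\|T_{\sqrt\rho}\varphi\|_2\le\|\varphi\|_{p_0}$ for all $\varphi$ (O'Donnell 2014, Chapter 10). Hence $\mathcal E(F,G)\le(\mu(F)\mu(G))^{1/p_0}$, which gives (F3).

The next lemma uses the bound of Kleitman (1966) on unions of intersecting families, in the biased form of Ellis and Lifshitz (2019, Lemma 19).

**Lemma 3.** *For every $\tau>0$ there is $\eta>0$ with the following property. If pairwise disjoint families $F_1,\dots,F_L$ satisfy*

$$\sum_\ell\mathcal E(F_\ell)\le\eta\qquad\text{and}\qquad\sum_\ell\mu(F_\ell)^2\ge J_0-\eta,$$

*then $\mu(F_\ell\,\triangle\,\{x:x_i=1\})\le\tau$ for some $\ell$ and $i$.*

**Proof.** Suppose there is a sequence of counterexamples with $\eta\to0$. Order each by decreasing measure and pad it with empty families. Pass to a subsequence along which $\mu(F_\ell)\to p_\ell$ for every $\ell$. Since $\mu(F_\ell)\le1/\ell$, dominated convergence gives $\sum_\ell p_\ell^2\ge J_0$.

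By (F1), each fixed $F_\ell$ lies, up to measure $o(1)$, in an intersecting family $G_\ell$. We may take $G_\ell$ to be closed upwards. By (F2) and Harris's correlation inequality,

$$\mu(G_1\cup\dots\cup G_j)\le1-(1-s)^j.$$

With $g_\ell=s(1-s)^{\ell-1}$, this says that $\Delta_j=\sum_{\ell\le j}(g_\ell-p_\ell)\ge0$ for every $j$.

The sequence $c_\ell=g_\ell+p_\ell$ decreases to $0$, and $c_1-c_2\ge s^2$. Summation by parts gives

$$0\ge\sum_\ell(g_\ell^2-p_\ell^2)=\sum_j\Delta_j(c_j-c_{j+1})\ge s^2(s-p_1)\ge0.$$

Thus $p_1=s$. Consequently $\mu(G_1)=s-o(1)$ and $\mu(F_1\triangle G_1)=o(1)$. Now (F2) contradicts the choice of the sequence. ∎

The main step is an inequality that is linear in both quantities of (3). It can therefore be averaged over a random hash.

**Lemma 4.** *Let $\Lambda=(1-s)^2/\gamma>1$. There are $c,C>0$ such that, for all $n,L\ge0$ and all pairwise disjoint $F_1,\dots,F_L\subseteq\{0,1\}^n$,*

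$$\sum_\ell\mu(F_\ell)^2\le J_0-c(1-s)^{2L}+C\Lambda^L\sum_\ell\mathcal E(F_\ell). \tag{4}$$

**Proof.** Put $\zeta=s^3/6$, take $\tau_0$ from (F3), and put $\tau=s\min\{\tau_0,s/2\}$. Choose $\eta\in(0,J_0)$ small enough for Lemma 3 with this $\tau$. By (F1) and (F2), we may also assume that

$$\mathcal E(F)\le\eta/\gamma\quad\Longrightarrow\quad\mu(F)\le s+\zeta. \tag{5}$$

Set $c=\eta$ and $C=\max\{1/\eta,2/s\}$.

We use induction on $L$. The case $L=0$ is immediate. Inequality (4) is also immediate if $\sum_\ell\mu(F_\ell)^2\le J_0-\eta$, or if $\sum_\ell\mathcal E(F_\ell)>\eta$, because the left side is at most $1$. These two cases cover $n=0$. In the remaining case, Lemma 3 lets us assume that $\mu(F_1\triangle\{x:x_1=1\})\le\tau$.

Write $F^0,F^1\subseteq\{0,1\}^{n-1}$ for the sections of a family at $x_1=0$ and $x_1=1$. Then

$$\mu(F)=s\mu(F^1)+(1-s)\mu(F^0),\qquad \mathcal E(F)=\gamma\,\mathcal E(F^0)+2s\,\mathcal E(F^1,F^0). \tag{6}$$

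Put $a=1-\mu(F_1^1)$ and $b=\mu(F_1^0)$. Both are at most $\tau/s=\min\{\tau_0,s/2\}$.

*The first family.* Apply (F3) to the complement of $F_1^1$ and to $F_1^0$. This gives

$$\mathcal E(F_1^1,F_1^0)\ge b-\zeta(a+b)\ge b/2-\zeta a.$$

By (6), $b\le2\zeta a+\mathcal E(F_1)/s$. Since $\mu(F_1)=s(1-a)+(1-s)b\le1$, we get

$$\mu(F_1)^2\le s^2(1-a)^2+2b\le s^2(1-a)^2+4\zeta a+\frac2s\,\mathcal E(F_1).$$

*The other families.* Disjointness gives $\sum_{\ell\ge2}\mu(F_\ell^1)\le a$. By (6) we have $\mathcal E(F_\ell^0)\le\mathcal E(F_\ell)/\gamma$, so (5) gives $\mu(F_\ell^0)\le s+\zeta$. Therefore

$$\sum_{\ell\ge2}\mu(F_\ell)^2\le s^2a^2+2s(1-s)(s+\zeta)a+(1-s)^2\sum_{\ell\ge2}\mu(F_\ell^0)^2.$$

Add the last two displays. The terms involving $a$ total at most

$$a\,(2s^2a-2s^3+6\zeta)\le0,$$

because $a\le s/2$ and $6\zeta=s^3$. Hence

$$\sum_\ell\mu(F_\ell)^2\le s^2+\frac2s\,\mathcal E(F_1)+(1-s)^2\sum_{\ell\ge2}\mu(F_\ell^0)^2.$$

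Apply the induction hypothesis to $F_2^0,\dots,F_L^0$. Using $\mathcal E(F_\ell^0)\le\mathcal E(F_\ell)/\gamma$, the identity $s^2+(1-s)^2J_0=J_0$, and $2/s\le C\Lambda^L$, we obtain (4). ∎

**Lower bound in Theorem 2.** Let $\epsilon>\beta_=(s,L)$. For each $n$, take a hash of bias at most $\epsilon$ in the box of the reduction. Average (4) over the hash, insert (3), and let $n\to\infty$. This gives

$$c(1-s)^{2L}\le(1+C\Lambda^L)\epsilon\le(1+C)\Lambda^L\epsilon.$$

Hence $\epsilon\ge\frac{c}{1+C}\,\gamma^L$. ∎

### Lower Bound for Varying Norms

Here $0<s<1$ is arbitrary. Put $\rho=s/(1-s)$, so that $\kappa=\rho L+2$, and define

$$H=L+\lceil L\kappa\rceil,\qquad k=\lceil\rho H\rceil,\qquad \lambda=\frac{k+1}{H-L},\qquad \Phi=(1+\lambda)^L.$$

We have $H\le L(\kappa+2)$, so $k\le(\kappa-2)(\kappa+2)+1$. Also $\lambda\le\rho+(\rho L+2)/(H-L)\le\rho+1/L$. Consequently

$$H\le2L\kappa,\qquad k+3\le\kappa^2,\qquad \Phi\le e\,(1-s)^{-L}. \tag{7}$$

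Take the unit box in dimension $D=H+k$, and identify binary vectors with sets. Since $k/D\ge s$, every set of size at least $k$ belongs to $\mathcal V_\ge(s)$. Let $h$ be an $L$-valued hash of bias at most $\epsilon$. We write $T-i$ and $A+i$ for removing and adding an element.

For $|T|\ge k+1$, call $i\in T$ a *pivot* of $T$ if $h(T-i)\ne h(T)$. Let $S(T)$ be the number of pivots. Under minwise hashing every set has exactly one pivot. We first show that this is nearly true for $h$.

**Lemma 5.** *If $|T|=j\ge k+1$, then $P[S(T)\ne1]\le3j^2\epsilon$.*

**Proof.** Let $X_i$ indicate that $i$ is a pivot, and let $Y_{ii'}$ indicate that $h(T-i)\ne h(T-i')$. Then

$$|\mathbb EX_i-1/j|\le\epsilon,\qquad |\mathbb EY_{ii'}-2/j|\le\epsilon\quad(i\ne i').$$

Checking the cases of $(X_i,X_{i'})$ shows that $X_iX_{i'}\le X_i+X_{i'}-Y_{ii'}$. Hence $\mathbb EX_iX_{i'}\le3\epsilon$, and

$$\mathbb E(S-1)^2=1-\mathbb ES+\sum_{i\ne i'}\mathbb EX_iX_{i'}\le j\epsilon+3j(j-1)\epsilon\le3j^2\epsilon.\qquad∎$$

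Call a $(k+2)$-set *clean* if it and each of its $(k+1)$-subsets have exactly one pivot. By Lemma 5 and (7), any given $(k+2)$-set is unclean with probability at most $3\kappa^6\epsilon$.

**Lemma 6.** *If $T$ is clean with pivot $p$, then $p$ is the pivot of $T-x$ for every $x\in T-p$.*

**Proof.** Suppose that $T-x$ has pivot $y\ne p$. Then

$$h(T-y)=h(T)=h(T-x)\ne h(T-x-y),$$

so $x$ is the pivot of $T-y$. Thus $p$ is a pivot of neither $T-x$ nor $T-y$, and

$$h(T-x-p)=h(T-y-p)=h(T)\ne h(T-p).$$

This makes both $x$ and $y$ pivots of $T-p$, a contradiction. ∎

For $|A|\in\{k,k+1\}$, define

$$U(A)=\{i\notin A:\ i\text{ is a pivot of }A+i\},\qquad \nu(A)=|U(A)|.$$

We will show that the finite range keeps $\nu$ below about $L$, while uniqueness of pivots forces $\nu$ to have a geometric tail.

**Step 1: a tournament.** Fix $h$ and a $k$-set $A$, and write $U=U(A)$ and $\nu=\nu(A)$. Call a pair $\{i,j\}$ outside $A$ clean if $A+i+j$ is clean, and let $b(A)$ count the unclean pairs.

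On the $H$ elements outside $A$, draw an arc $j\to i$ whenever $j$ is a pivot of $A+i+j$. The in-degree of $i$ is then $\nu(A+i)$.

Consider a clean pair, and apply Lemma 6 to $A+i+j$.

- If its pivot lies in $A$, the pair has no arc and $i,j\notin U$.
- If its pivot is $j$, the only arc is $j\to i$. Moreover $j\in U$, and $h(A+j)\ne h(A+i)$. The case of pivot $i$ is symmetric.

In particular, a clean pair inside $U$ has $h(A+i)\ne h(A+j)$. There are only $L$ values, so at least $\nu-L$ pairs inside $U$ have equal values. Hence

$$\nu\le L+b(A). \tag{8}$$

Now change arcs on unclean pairs only, to obtain the following pattern: a tournament on $U$, an arc from each element of $U$ to each element outside $U$, and no other arcs. Clean pairs already conform to this pattern. The new in-degrees $d_i$ satisfy

$$\sum_{i\notin A}|d_i-\nu(A+i)|\le2b(A), \tag{9}$$

and $d_i=\nu$ for $i\notin U$.

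Any $j$ vertices of a tournament have total in-degree at least $\binom j2$. So $(d_i)_{i\in U}$ is majorized by $(0,1,\dots,\nu-1)$ (Landau 1953). For every convex $\phi$, it follows that

$$\sum_{i\in U}\phi(d_i)\le\sum_{j<\nu}\phi(j). \tag{10}$$

**Step 2: a potential.** On $\{0,\dots,H\}$ define

$$\phi(j)=\begin{cases}(1+\lambda)^j,&j\le L,\\ \Phi\,(1+\lambda(j-L)),&j\ge L.\end{cases}$$

This function is positive and convex. Its increments lie in $[0,\lambda\Phi]$, and its maximum is $(k+2)\Phi$. Put

$$Z(A)=\sum_{i\notin A}\big(1-(k+1)\mathbf 1\{i\in U\}\big)\,\phi(\nu(A+i)).$$

By (9) and (10),

$$Z(A)\ge\psi(\nu)-2k\lambda\Phi\,b(A),\qquad\text{where}\quad \psi(j)=(H-j)\phi(j)-k\sum_{j'<j}\phi(j').$$

We have $\psi(0)=H$, and

$$\psi(j+1)-\psi(j)=(H-j-1)\big(\phi(j+1)-\phi(j)\big)-(k+1)\phi(j).$$

For $j<L$ this difference is non-negative, because $(H-L)\lambda=k+1$. For $j\ge L$ it is at least $-(k+1)(k+2)\Phi$. Combining these facts with (8), (7) and $2\lambda\le k+1$ gives

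$$Z(A)\ge H-2\kappa^4\Phi\,b(A). \tag{11}$$

**Step 3: averaging.** Choose a $k$-set $A$ uniformly, and then $i\notin A$ uniformly. Then $B=A+i$ is a uniform $(k+1)$-set, and $i$ is uniform in $B$. So for each fixed $h$,

$$\frac1H\,\mathbb E_AZ(A)=\mathbb E_B\big[(1-S(B))\,\phi(\nu(B))\big]\le(k+2)\Phi\,P_B[S(B)=0].$$

Now average over $h$ as well. Lemma 5 and (7) give $\mathbb EZ\le3H\kappa^6\Phi\epsilon$. Also $\mathbb E\,b(A)\le\frac32H^2\kappa^6\epsilon$. Substituting both into (11) and dividing by $H$, we obtain

$$1\le(3\kappa^6+3H\kappa^{10})\,\Phi\epsilon\le7L\kappa^{11}\Phi\epsilon.$$

Since $\Phi\le e(1-s)^{-L}$ and $7e<20$, this is the lower bound of Theorem 3. ∎

## References

Bavarian, M.; Ghazi, B.; Haramaty, E.; Kamath, P.; Rivest, R. L.; and Sudan, M. 2016. The Optimality of Correlated Sampling. arXiv:1612.01041.

Bezrukov, S. L. 1997. On k-Partitioning the n-Cube. In *Graph-Theoretic Concepts in Computer Science (WG '96)*.

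Broder, A. Z.; Glassman, S. C.; Manasse, M. S.; and Zweig, G. 1997. Syntactic Clustering of the Web. In *WWW*, 1157–1166.

Broder, A. Z.; and Mitzenmacher, M. 2001. Completeness and Robustness Properties of Min-Wise Independent Permutations. *Random Structures & Algorithms* 18(1).

Charikar, M. S. 2002. Similarity Estimation Techniques from Rounding Algorithms. In *STOC*, 380–388.

Christiani, T. 2020. DartMinHash: Fast Sketching for Weighted Sets. arXiv:2005.11547.

Ellis, D.; and Lifshitz, N. 2019. On the Union of Intersecting Families. *Combinatorics, Probability and Computing* 28(6): 826–839.

Ertl, O. 2018. BagMinHash – Minwise Hashing Algorithm for Weighted Sets. In *KDD*, 1368–1377.

Friedgut, E. 2008. On the Measure of Intersecting Families, Uniqueness and Stability. *Combinatorica* 28(5).

Friedgut, E.; and Regev, O. 2018. Kneser Graphs Are Like Swiss Cheese. *Discrete Analysis*. arXiv:1702.04073.

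Ioffe, S. 2010. Improved Consistent Sampling, Weighted Minhash and L1 Sketching. In *ICDM*, 246–255.

Kleinberg, J.; and Tardos, E. 1999. Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields. In *FOCS*, 14–23.

Kleitman, D. J. 1966. Families of Non-Disjoint Subsets. *Journal of Combinatorial Theory* 1: 153–155.

Landau, H. G. 1953. On Dominance Relations and the Structure of Animal Societies: III. *Bulletin of Mathematical Biophysics* 15: 143–148.

Li, P.; and König, A. C. 2011. Theory and Applications of b-Bit Minwise Hashing. *Communications of the ACM* 54(8): 101–109.

Li, X.; and Li, P. 2021. Rejection Sampling for Weighted Jaccard Similarity Revisited. In *AAAI*.

Lovász, L. 1978. Kneser's Conjecture, Chromatic Number, and Homotopy. *Journal of Combinatorial Theory, Series A* 25(3): 319–324.

Manasse, M.; McSherry, F.; and Talwar, K. 2010. Consistent Weighted Sampling. Technical Report MSR-TR-2010-73.

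O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Shrivastava, A. 2016. Simple and Efficient Weighted Minwise Hashing. In *NIPS*, 1498–1506.
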